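# Auditing Attributes Instead of Applicants: Near-Optimal Verification in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits can make genuine improvement (recourse) more attractive than misreporting. Most existing theory treats an audit as revealing an applicant's whole record, although institutions verify, and pay for, one attribute at a time. We ask which attributes should be verified and how applicants should then be scored. This is a multidimensional mechanism design problem with costly verification.

For any number of independent attributes, any additive utility, any verification prices and any budget, we determine the optimal utility up to a factor that depends only on the fine. The factor is below 9 when the fine is at least the value of being selected. It is attained by a scorecard: each attribute earns points above an explicit floor, and is checked at a rate proportional to its points divided by the applicant's margin. With $O(1/\varepsilon)$ times the budget, a scorecard earns a $1-\varepsilon$ fraction of the optimum. The benchmark allows nonlinear randomized classifiers and adaptive audits.

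We extend the result to agents competing for scarce slots and, with a logarithmic loss, to settings without fines. We also show that the same audit rule is nearly optimal for steering agents toward costly recourse under a fixed linear classifier.

## 1 Introduction

An applicant who expects an unfavorable automated decision can change their circumstances or change what they report. The first response is studied as *recourse* [Ustun *et al.*, 2019] and the second as *strategic classification* [Hardt *et al.*, 2016]. Estornell *et al.* [2023] placed both in one model and proposed audits as the means of favoring recourse. Their prescription is to keep the classifier and audit approved applicants uniformly.

That prescription relies on an audit revealing everything, so that a small lie is as risky as a large one. In practice, income, employment and assets are verified separately. When a record has many attributes, verifying all of them is wasteful. Verifying only some lets agents hide lies where checks are rare, or carry out part of their recourse and fake the rest. It also ties the classifier to the audit, since every attribute that is rewarded must be policed.

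The principal thus faces a screening problem with exponentially many types, each able to imitate any other. We show that this problem has a simple, nearly optimal solution.

**Model:** Agents have $d$ attributes. They may change these through recourse and may report anything. The principal pays a price for each attribute it checks, and an agent caught misreporting is rejected and fined. The principal commits to rules for checking and selecting, subject to a budget.

**Contributions:** We introduce *proportional auditing*, an attribute-level counterpart of uniform auditing. For a fixed linear classifier, it removes all manipulation and preserves all worthwhile recourse. At every report, it uses within a constant factor of the fewest checks possible (Theorem 1).

Our main result concerns a utility-maximizing principal who also designs the classifier. For independent attributes that are immutable, or freely adjustable within private limits, we give a one-parameter formula for the optimal utility up to a constant factor. We also give a scorecard attaining it (Theorem 2). The factor does not depend on $d$, the distributions, the prices or the budget. To our knowledge, this is the first guarantee of its kind for costly verification of many attributes. Whole-record audits, and audit rates that ignore the report, can require $\Omega(d)$ times as many checks.

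We then treat competition for scarce slots (Theorem 3) and the absence of fines (Theorem 4). Finally, we show that subsidized scorecards approximate every mechanism for a recourse-maximizing principal facing private recourse costs (Theorem 5).

## 2 Related Work

**Recourse and Strategic Classification** Kleinberg and Raghavan [2020] ask which scoring rules induce improvement rather than gaming, without verification. Estornell *et al.* [2021; 2023] and Das *et al.* [2026] study audits that reveal an agent's entire type. Closest to our setting, Ebrahimi and Franceschetti [2026] jointly design a linear classifier and one detection rate per feature. They characterize optimal allocations and prove hardness within that class, in which rates do not depend on the report. Chou and Yang [2026] allocate audits among documents shared by several agents. Our audits respond to the report, and our benchmark restricts neither the form of the classifier nor that of the audit.

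**Costly Verification** Ben-Porath *et al.* [2014] solve an allocation problem in which each agent has one verifiable value. Recent one-dimensional results include [Hu and Li, 2026; Meir *et al.*, 2026]. Our floors solve the threshold equation of Ben-Porath *et al.*, which also defines the backup value of Doval [2018] and mirrors the reservation value of Weitzman [1979]. What is new is that the floored values can be added across attributes and then enforced against lies on many attributes at once.

With several attributes and a single check, Glazer and Rubinstein [2004] characterize optimal rules by a linear program over the type space. Ball and Gao [2025] study equilibria without commitment. Carroll and Egorov [2019] determine when one check permits full learning. For additive payoffs they check a dimension in proportion to its claimed value. Our audit rule adapts their idea, dividing by the margin above a threshold instead of by the total. We address the case in which full learning is unaffordable.

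**Simple Versus Optimal Mechanisms** Our main theorem is in the spirit of simple auctions for additive buyers [Babaioff *et al.*, 2020]. Its upper bound is a Lagrangian argument of the kind developed by Cai *et al.* [2016]. The extension to scarce slots uses an ex ante relaxation [Alaei, 2014]. The lower bound in Theorem 1 is a fractional packing argument, as in randomized certificate complexity [Aaronson, 2008].

## 3 Model

Consider a lender whose application form asks about salary, savings, rent and existing debts. Each entry can be confirmed, but calling an employer costs more than reading a bank statement. The lender must decide how much each entry should count and which entries to confirm on each form.

Formally, features lie in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. Selecting an agent whose true features are $\mathbf z$ gives the principal utility
$$f(\mathbf z)=\sum_{i=1}^d f_i(z_i),$$
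and rejecting gives $0$. The functions $f_i$ are arbitrary and may take either sign. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

**Agents** There are $n$ agents with independent private types, identically distributed except in Section 6. A type $\tau$ specifies initial features $\mathbf x$ and the cost, in $[0,\infty]$, of moving to each $\mathbf z$. Staying at $\mathbf x$ is free. Each agent chooses true features $\mathbf z$ and a report $\mathbf z'$, and values selection at $u>0$. An agent *manipulates* if $\mathbf z'\ne\mathbf z$.

**Principal's Actions: Checking Attributes** A check of attribute $i$ reveals $z_i$ at price $k_i>0$. An agent whose report is contradicted is rejected and pays a fine $C$.

**Definition 1. (Mechanism)** *A mechanism may first announce a random signal, independent of the types. It then collects reports, performs checks and selects agents. Its choices may be random and may depend on all reports and all earlier checks. Its* cost *is the expected total price of its checks.*

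Cost and principal's utility are measured per agent, and the budget is $B$. A mechanism is evaluated at a Bayes-Nash equilibrium of the principal's choosing. It is *manipulation-proof* if every type reports truthfully in that equilibrium. In the mechanisms we construct, agents need no beliefs about one another, and we assume only that they break ties as recommended.

Except in Section 7 we take $C>0$ and define
$$\kappa=\frac{u}{u+C},\qquad \ell=\ln\Big(1+\frac uC\Big),\qquad \gamma=\frac{\ell}{\kappa}.$$
Here $\kappa=1-e^{-\ell}$ is the detection probability that makes a lie worthless. The factor $\gamma$ exceeds $1$, tends to $1$ as $C$ grows, and is at most $2\ln2<1.39$ when $C\ge u$.

## 4 Proportional Auditing

We first bound the deterrence that any mechanism can provide. By *gross payoff* we mean an agent's expected payoff before recourse costs.

**Lemma 1.** *Fix the signal, the other agents' strategies and a report. Let $p_i$ be the probability that attribute $i$ is checked when the true features are $\mathbf z$. Changing the true features on a set $T$ of attributes lowers the gross payoff by at most $(u+C)\sum_{i\in T}p_i$.*

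*Proof.* Run the mechanism on both feature vectors with the same randomness. The runs agree unless an attribute in $T$ is checked, and realized gross payoffs lie in $[-C,u]$. □

Next we define our audit rule. Give each attribute *points* $v_i:\mathcal X_i\to\mathbb R_{\ge0}$, fix a threshold $\theta$, and call $g(\mathbf z)=\sum_i v_i(z_i)-\theta$ the *margin*.

**Definition 2. (Proportional Auditing)** *Given a report $\mathbf z'$ with positive margin, let $a_i=\min\{1,v_i(z_i')/g(\mathbf z')\}$. Check each attribute $i$ independently with probability $1-e^{-\ell a_i}$, which is at most $\ell a_i$. Select the agent if no check contradicts the report.*

**Lemma 2.** *If $\mathbf z'$ is audited proportionally and the true features are $\mathbf z$, the gross payoff is at most $u\min\{1,\,g(\mathbf z)^+/g(\mathbf z')\}$.*

*Proof.* Let $T$ be the set of misreported attributes, and let
$$\sigma=\min\Big\{1,\ \sum_{i\in T}v_i(z_i')/g(\mathbf z')\Big\}.$$
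Then $\sum_{i\in T}a_i\ge\sigma$. By concavity, the agent is caught with probability at least
$$1-e^{-\ell\sigma}\ge(1-e^{-\ell})\sigma. \tag{1}$$
The gross payoff is therefore at most $u-(u+C)\kappa\sigma=u(1-\sigma)$. Since points are nonnegative, $g(\mathbf z)\ge g(\mathbf z')-\sum_{i\in T}v_i(z_i')$. Hence $1-\sigma\le g(\mathbf z)^+/g(\mathbf z')$. □

**Definition 3. (Scorecard)** *A scorecard consists of points, a threshold, a width $M>0$ and a cap $q\in[0,1]$. Let $\varphi(y)=\min\{1,y^+/M\}$. A report $\mathbf z'$ is passed to a proportional audit with probability $A(\mathbf z')=q\,\varphi(g(\mathbf z'))$, and is otherwise rejected.*

**Corollary 1.** *Every scorecard is manipulation-proof, whatever the recourse costs.*

*Proof.* On $(0,\infty)$, $\varphi(y)$ is nondecreasing and $\varphi(y)/y$ is nonincreasing. Thus, whenever $g(\mathbf z')>0$,
$$A(\mathbf z')\min\{1,g(\mathbf z)^+/g(\mathbf z')\}\le A(\mathbf z). \tag{2}$$
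By Lemma 2, truthful reporting is optimal after any choice of $\mathbf z$. □

We now consider the setting of Estornell *et al.* [2023], where the classifier is fixed and selects exactly the uncontradicted reports with $f\ge0$. Write $f=\sum_iv_i-\theta_0$, where each $v_i$ has minimum $0$. Suppose that every $\mathbf x\in\mathcal X$ is a possible type, and that agents share a cost $c_R(\mathbf x,\mathbf z)$ satisfying the triangle inequality. Suppose also that the cheapest move into $\{f\ge0\}$ costs
$$r(\mathbf x)=u\,f(\mathbf x)^-/R,\qquad 0<R\le\theta_0 .$$
For example, $f(\mathbf z)=\mathbf w\cdot\mathbf z-\theta_0$ on $\mathbb R^d_{\ge0}$, with $\mathbf w\ge0$ and Euclidean costs, has $R=u\|\mathbf w\|_2$. The condition $R\le\theta_0$ says that the worst possible applicant gains nothing from recourse.

**Theorem 1.** *In this setting, auditing approved reports proportionally with margin $g=f+R$ is manipulation-proof, and every agent with $0<r(\mathbf x)<u$ performs recourse. At each approved truthful report, the expected number of checks is at most $2\gamma$ times that of any manipulation-proof policy.*

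*Proof.* The best truthful action earns $(u-r(\mathbf x))^+$. Approved reports have margin at least $R$. By Lemma 2, moving to $\mathbf z$ and reporting anything earns at most
$$u\min\{1,g(\mathbf z)^+/R\}-c_R(\mathbf x,\mathbf z)=(u-r(\mathbf z))^+-c_R(\mathbf x,\mathbf z)\le(u-r(\mathbf x))^+.$$
This proves the first claim.

Fix an approved $\mathbf z$ and let $S=\sum_ia_i$. Proportional auditing makes at most $\ell S$ checks in expectation. Since $R\le\theta_0$, we have $\sum_iv_i(z_i)\ge g(\mathbf z)$, so $S\ge1$.

Let $p_i$ be the check probabilities of a manipulation-proof policy at $\mathbf z$, and take any $T$ with $\sum_{i\in T}a_i\ge1$. Replacing the attributes in $T$ by values with no points gives a type $\mathbf x$ with $f(\mathbf x)\le-R$, whose truthful payoff is $0$. This type could report $\mathbf z$, so Lemma 1 forces $\sum_{i\in T}p_i\ge\kappa$.

Tile a circle of circumference $S$ by arcs of lengths $a_i$. Let $T$ be the set of arcs that meet a uniformly random window of length $1$. Then $\sum_{i\in T}a_i\ge1$ always, and $\mathbb P(i\in T)\le(1+a_i)/S\le2/S$. Taking expectations gives $\sum_ip_i\ge\kappa S/2$. □

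**Remark:** *Recourse enters the audit by adding $R$ to every margin. Cheaper recourse therefore reduces the verification needed for all applicants, including those who never use it.*

## 5 Optimal Scoring and Auditing

When the budget is too small to enforce $\{f\ge0\}$, the principal must also choose what to reward. In Sections 5–7, recourse is limited by actionability rather than effort. A type $\tau=(\tau_1,\dots,\tau_d)$ has independent components with finite supports. The component $\tau_i$ specifies $x_i$ and a finite set of values, containing $x_i$, that attribute $i$ can take at no cost. Other values are unreachable. Immutable attributes correspond to singletons.

Let $X_i$ be the largest reachable value of $f_i$, and let $F=\sum_iX_i$.

**Definition 4. (Utility-Maximizing Principal)** *A mechanism is* admissible *if agents with $F>0$ pay no fines in equilibrium. $\mathrm{OPT}(B)$ is the supremum of the principal's utility over admissible mechanisms of cost at most $B$.*

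This class contains every manipulation-proof mechanism and every audit policy for the classifier $\{f\ge0\}$. Unprofitable agents may manipulate and be fined. The restriction only prevents the principal from charging profitable applicants a price through fines.

**Definition 5. (Floors)** *For $\lambda\ge0$, the floor $t_i\ge\min X_i$ is the unique solution of*
$$\mathbb E(t_i-X_i)^+=\lambda k_i .$$
*The associated points are $v_i(y)=(f_i(y)-t_i)^+$, and the threshold is $\theta=\sum_i(\lambda k_i-t_i)$.*

Under any scorecard with these points, it is optimal for an agent to take the best reachable values and report them. The resulting points and margin are
$$V_i=(X_i-t_i)^+,\qquad G=\sum_i\big(\max\{X_i,t_i\}-\lambda k_i\big).$$
Define
$$m(\lambda)=\mathbb E\,G^+,\qquad \Phi(B)=\inf_{\lambda\ge0}\big\{m(\lambda)+\lambda B/\kappa\big\}.$$
Note that $m(0)=\mathbb EF^+$ is the utility under full information.

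Both of our bounds rest on one identity. Let $S_i=(t_i-X_i)^+$. Let $\tau^{(i)}$ be $\tau$ with component $i$ independently resampled, and let $S_i'$ be the value of $S_i$ at $\tau^{(i)}$.

**Lemma 3.** *For every function $H$ of the type,*
$$\mathbb E[HF]=\mathbb E[HG]+\sum_i\mathbb E\big[S_i'\,\big(H(\tau)-H(\tau^{(i)})\big)\big].$$

*Proof.* We have $F=G+\sum_i(\lambda k_i-S_i)$. Since $S_i'$ is independent of $\tau$, $\mathbb E[S_i'H(\tau)]=\lambda k_i\mathbb EH$. Since $\tau^{(i)}$ is distributed as $\tau$, $\mathbb E[S_i'H(\tau^{(i)})]=\mathbb E[S_iH]$. □

**Lemma 4.** *Fix a mechanism and an agent on whom it spends $B'$ in expectation. Let $uW(\tau)$ be that agent's equilibrium payoff. Then, for all $\lambda\ge0$,*
$$\mathbb E[WF]\le m(\lambda)+\lambda B'/\kappa. \tag{3}$$
*If the mechanism is admissible, the principal's utility from this agent is at most $\mathbb E[WF]$. Consequently $\mathrm{OPT}(B)\le\Phi(B)$.*

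*Proof.* Truthful reporting is always available, so $0\le W\le1$. Let $p_i(\tau)$ be the equilibrium probability that attribute $i$ of type $\tau$ is checked. Type $\tau^{(i)}$ can copy the report of $\tau$ and its true values outside attribute $i$. By Lemma 1,
$$W(\tau)-W(\tau^{(i)})\le p_i(\tau)/\kappa .$$
Substitute this into Lemma 3. Because $S_i'$ is nonnegative and independent of $\tau$,
$$\mathbb E[WF]\le\mathbb EG^++\sum_i\lambda k_i\,\mathbb E[p_i]/\kappa,$$
which is (3).

The selection probability of a type is at least $W$. Under admissibility it equals $W$ when $F>0$. Since $f(\mathbf z)\le F$, the principal's utility is at most $\mathbb E[WF]$. Averaging over agents gives the last claim. □

Lemma 4 uses only lies about a single attribute. A working mechanism must also deter large lies, so it must audit applicants far above the threshold, for whom no single attribute matters. The next lemma shows that a suitable width makes this extra expense comparable to that of deterring single lies, for every distribution.

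**Lemma 5.** *Let $\varepsilon\in(0,1)$ and $m(\lambda)>0$. There is a unique width $M$ such that*
$$\mathbb E\big[G^+(1-\varphi(G))\big]=\varepsilon\,m(\lambda). \tag{4}$$
*Put $L(\lambda)=\sum_ik_i\,\mathbb E[\varphi(G)-\varphi(G-V_i)]$. The scorecard with these floors, width $M$ and cap $q$ has*
$$\text{utility}=q\big[(1-\varepsilon)m(\lambda)+\lambda L(\lambda)\big],\qquad \text{cost}\le q\,\ell\,(1+1/\varepsilon)\,L(\lambda).$$

*Proof.* As a function of $M$, the left side of (4) is continuous and nondecreasing, and it is strictly increasing wherever it is positive. It runs from $0$ to $m(\lambda)$. Thus $M$ exists and is unique.

Apply Lemma 3 with $H=\varphi(G)$. When $S_i'>0$, the resampled attribute has no points, so $H(\tau^{(i)})=\varphi(G-V_i)$. Therefore
$$\mathbb E[\varphi(G)F]=\mathbb E[\varphi(G)G]+\lambda L(\lambda),$$
and (4) gives the stated utility.

For the cost, fix $i$ and define
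$$Y=G-V_i,\qquad \beta=\min\{1,V_i/M\},\qquad \Delta=\varphi(G)-\varphi(Y).$$
Let $\Gamma=\varphi(G)\min\{1,V_i/G\}$ when $G>0$, and $\Gamma=0$ otherwise. The variables $Y$ and $\beta$ are independent. Attribute $i$ is checked with probability at most $q\ell\,\mathbb E\Gamma$, so it suffices to prove $\mathbb E\Gamma\le(1+1/\varepsilon)\mathbb E\Delta$.

If $Y\le0$, then $\Gamma=\Delta=\varphi(G)$. If $Y>0$, then
$$\Gamma=\frac{V_i}{\max\{G,M\}}\le\beta,\qquad \Delta=\min\{\beta,1-\varphi(Y)\}\ge\beta(1-\varphi(Y)). \tag{5}$$
In both cases $\Gamma\le\Delta+\beta\varphi(Y)$. Hence
$$\mathbb E\Gamma\le\mathbb E\Delta+\mathbb E\beta\;\mathbb E\varphi(Y). \tag{6}$$

We always have $\varphi(G)\le G^+/M$, with equality when $\varphi(G)<1$. So (4) implies
$$\mathbb E\big[\varphi(G)(1-\varphi(G))\big]=\varepsilon\,m(\lambda)/M\ge\varepsilon\,\mathbb E\varphi(G)\ge\varepsilon\,\mathbb E\varphi(Y).$$
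Splitting the left side according to the sign of $Y$, and using $\varphi(G)\ge\varphi(Y)$, gives
$$\varepsilon\,\mathbb E\varphi(Y)\le\mathbb E\big[\varphi(G)\,\mathbb I[Y\le0]\big]+\mathbb E\big[(1-\varphi(Y))\,\mathbb I[Y>0]\big].$$
Multiply by $\mathbb E\beta\le1$. By independence and (5),
$$\varepsilon\,\mathbb E\beta\;\mathbb E\varphi(Y)\le\mathbb E\big[\Delta\,\mathbb I[Y\le0]\big]+\mathbb E\big[\beta(1-\varphi(Y))\,\mathbb I[Y>0]\big]\le\mathbb E\Delta .$$
Together with (6), this proves the cost bound. □

We can now state the main result.

**Theorem 2.** *For any $d$, any independent attributes, any prices, any budget $B\ge0$ and any $\varepsilon\in(0,1)$, there is a scorecard with the floors of Definition 5 such that*
$$\text{utility}\ge(1-\varepsilon)\Phi(B)\ge(1-\varepsilon)\mathrm{OPT}(B),\qquad\text{cost}\le\gamma(1+1/\varepsilon)B .$$
*There is also such a scorecard with cost at most $B$ and utility at least $\Phi(B)/(6\gamma)$. In particular,*
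$$\frac{\Phi(B)}{6\gamma}\le\mathrm{OPT}(B)\le\Phi(B),$$
*where $6\gamma<9$ whenever $C\ge u$.*

*Proof.* If $m(0)=0$, then $\Phi(B)=0$ and we take $q=0$. Otherwise let $b=B/\kappa$. By Lemma 5, the cost bound holds whenever $qL(\lambda)\le b$.

Each floor is continuous in $\lambda$, being the inverse of a continuous strictly increasing function. Hence $m$ is continuous. Let $\bar\lambda\in(0,\infty]$ be its first zero. On $[0,\bar\lambda)$, both sides of (4) are jointly continuous in $(\lambda,M)$, and their difference changes sign strictly at the unique root. Thus $M$, and with it $L$, is continuous there. By the intermediate value theorem, one of three cases holds.

1. $L(0)\le b$. Take $\lambda=0$ and $q=1$. The utility is $(1-\varepsilon)m(0)\ge(1-\varepsilon)\Phi(B)$.

2. $L(\lambda)=b$ for some $\lambda<\bar\lambda$. Take this $\lambda$ and $q=1$. The utility is $(1-\varepsilon)m(\lambda)+\lambda b\ge(1-\varepsilon)\Phi(B)$.

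3. $L(\lambda)>b$ throughout $[0,\bar\lambda)$. For large $\lambda$ every $V_i$ vanishes, so $\bar\lambda$ must be finite. Then $\Phi(B)\le\bar\lambda b$. Take $\lambda=(1-\varepsilon)\bar\lambda$ and $q=b/L(\lambda)$. The utility is at least $\lambda b\ge(1-\varepsilon)\Phi(B)$.

This proves the first claim. For the second, take $\varepsilon=1/2$ and divide $q$ by $3\gamma$, which divides both utility and cost by $3\gamma$. Scorecards are admissible by Corollary 1, and Lemma 4 supplies the upper bound. □

**Remark:** *The scorecard responds to an expensive attribute by raising its floor. Differences above the floor count in full, while values below it earn nothing and are never checked. Each floor depends only on that attribute's distribution, its price and the common multiplier $\lambda$. An attribute may itself be a document whose fields are arbitrarily correlated.*

**Illustration:** Let $C=u$, $k_i=1$ and $X_i=\xi_i-p$, where the $\xi_i$ are independent Bernoulli$(p)$ variables. For $\lambda\le1-p$ we get $G=(1-\frac{\lambda}{1-p})F$, and for larger $\lambda$ we get $G=0$. Hence
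$$\Phi(B)=\min\{\mathbb EF^+,\ (1-p)B/\kappa\}.$$
A constant fraction of the full-information utility therefore takes $\Theta(\sqrt d)$ checks per agent when $p=1/2$, and $\Theta(1)$ checks when $p=1/d$.

Whole-record audits need $\Omega(d)$ checks in both cases. The type with the lowest payoff can imitate any other, so $W-\min W$ is at most the audit probability divided by $\kappa$. Thus $\mathbb E(W-\min W)^2\le B/(\kappa d)$. Since $\mathbb EF=0$, the Cauchy–Schwarz inequality bounds the utility by $\sqrt{\mathrm{Var}(F)\,B/(\kappa d)}$, whereas $\mathbb EF^+=\Theta(\sqrt{\mathrm{Var}F})$.

When $p=1/d$, rates that ignore the report also need $\Omega(d)$ checks. Suppose a fraction $a$ of agents is approved pending audit, and each has attribute $i$ checked at rate $\pi_i$, so that $a\sum_i\pi_i\le B$. Lemma 1 gives $\mathbb E[WX_i]\le\pi_i/(\kappa d)$, and Cauchy–Schwarz gives $\mathbb E[WF]\le\sqrt a$. The utility is therefore at most $\min\{\sqrt a,\ B/(a\kappa d)\}\le(B/(\kappa d))^{1/3}$.

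## 6 Auditing With Scarce Slots

Now suppose that at most $K\ge1$ agents can be selected. Agents may differ in their distributions, utility functions and prices. For $K=1$ this is a multi-attribute version, with fines and a budget, of the problem of Ben-Porath *et al.* [2014].

A *sequential scorecard mechanism* announces an independently drawn scorecard for each agent. It collects the reports and applies the scorecards in a fixed order until the slots are filled. An agent's chance of being reached does not depend on their own action, so Corollary 1 still applies.

**Theorem 3.** *For every $B>0$ and every admissible mechanism with $K$ slots and cost at most $B$, some sequential scorecard mechanism of cost at most $B$ earns at least $1/(9\gamma)$ of its utility.*

*Proof.* In the given mechanism, let $B_j$ be the expected spending on agent $j$. Put $y_j=\mathbb EW_j$ and $U_j=\mathbb E[W_jF_j]$. Then $\sum_jy_j\le K$ and $\sum_jB_j\le nB$. By Lemma 4 the total utility is at most $\sum_jU_j$, which we may assume is positive.

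Fix $j$ and $\zeta>0$. Among lotteries over scorecards for agent $j$ alone, maximize utility subject to selection probability at most $y_j+\zeta$ and cost at most $3\gamma(B_j+\zeta)$. This convex program is bounded, and $q=0$ is strictly feasible. By Lagrange duality, there are $\eta,\lambda\ge0$ for which its value equals
$$\sup_{\text{scorecards}}\Big[\text{utility}-\eta\,\mathbb P(\text{selected})-\frac{\lambda}{3\ell}\,\text{cost}\Big]+\eta(y_j+\zeta)+\frac{\lambda(B_j+\zeta)}{\kappa}.$$

Let $m_\eta$ denote $m$ for the additive utility $f-\eta$. Lemma 5 with $\varepsilon=1/2$ shows that the supremum is at least $m_\eta(\lambda)/2$; if $m_\eta(\lambda)=0$, take $q=0$. Inequality (3) for $f-\eta$ gives
$$m_\eta(\lambda)\ge U_j-\eta y_j-\lambda B_j/\kappa.$$
So the value of the program is at least $U_j/2$. Choose a feasible lottery with utility at least $(U_j/2-\zeta)^+$.

Since $\gamma>1$, there is $\rho<1/(3\gamma)$ with $\rho(1-\rho)/2>1/(9\gamma)$. Multiply every cap by $\rho$ and apply the scorecards in order. For small $\zeta$, the cost per agent is at most $3\gamma\rho(B+\zeta)\le B$.

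By Markov's inequality, a slot remains for agent $j$ with probability at least $1-\rho(1+n\zeta/K)$. This event is independent of $j$'s type and scorecard. The total utility is therefore at least
$$\rho\,\big(1-\rho(1+n\zeta/K)\big)\sum_j(U_j/2-\zeta),$$
which exceeds $\sum_jU_j/(9\gamma)$ for small $\zeta$. □

## 7 Auditing Without Fines

We return to unlimited slots and let $C=0$, so that rejection is the only penalty, as in Glazer and Rubinstein [2004]. Then $\kappa=1$, every mechanism is admissible, and Lemma 4 holds unchanged. A small lottery for rejected applicants can take the place of the fine.

**Theorem 4.** *Let $C=0$. For all $\varepsilon,\delta\in(0,1)$ there is a manipulation-proof mechanism with*
$$\text{utility}\ge(1-\delta)(1-\varepsilon)\Phi(B)+\delta\,\mathbb EF,\qquad\text{cost}\le(1+1/\varepsilon)\ln(1/\delta)\,B .$$
*Consequently, if $\Phi(B)>0$, a mechanism of cost at most $B$ earns*
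$$\Omega\left(\frac{\Phi(B)}{\log\big(2+(\mathbb EF)^-/\Phi(B)\big)}\right).$$
*This is a constant fraction of the optimum whenever $\mathbb EF\ge-\Phi(B)$.*

*Proof.* Use the first scorecard constructed in Theorem 2, with $\kappa=1$ and $\ell=\ln(1/\delta)$. Its utility and cost calculations under truthful play hold for any $\ell>0$. In addition, select each agent who is not passed to an audit with probability $\delta$.

By (1), an agent with true features $\mathbf z$ and a report $\mathbf z'$ of positive margin is selected with probability at most
$$A(\mathbf z')\big(1-(1-\delta)\sigma\big)+(1-A(\mathbf z'))\delta=\delta+(1-\delta)A(\mathbf z')(1-\sigma).$$
By (2) and the bound on $1-\sigma$ in Lemma 2, this is at most the truthful probability $\delta+(1-\delta)A(\mathbf z)$. Every other report gives exactly $\delta$. The mechanism is thus manipulation-proof, and the two bounds follow.

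For the consequence, take $\varepsilon=1/4$ and $\delta=\Phi(B)/(4\max\{\Phi(B),(\mathbb EF)^-\})$. The utility is at least $5\Phi(B)/16$. Run this mechanism with probability $1/(5\ln(1/\delta))$ and otherwise reject. □

## 8 Auditing With Subsidies

Finally we consider a recourse-maximizing principal whose agents have private recourse costs. Let the sets $\mathcal X_i$ be finite and let all prices equal $1$. Types again have independent components with finite supports. Moving to $\mathbf z$ now costs $\sum_ic_i(\tau_i,z_i)$, for arbitrary $c_i\ge0$ with $c_i(\tau_i,x_i)=0$.

The principal maximizes the expected *improvement* $\sum_iI_i(\tau_i,z_i)$, where $I_i\ge0$. As in Estornell *et al.* [2023], a subsidy multiplies all recourse costs by a factor $s$. We compare subsidized scorecards with arbitrary unsubsidized mechanisms, and do not charge the subsidy to the audit budget.

**Theorem 5.** *Suppose some mechanism of cost $B$ induces improvement $I$ without a subsidy. For every $s\in(0,1/2]$ and $\rho\in(0,1]$, there is a public lottery over scorecards which, under subsidy $s$, has*
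$$\text{improvement}\ge\rho\,(1-2\rho sB/\kappa)\,I,\qquad\text{cost}\le\rho s\gamma B .$$

*Proof.* Fix an attribute $i$. A *context* consists of a uniformly random agent, the public signal, the components $\tau_{-i}$, and a pure strategy drawn from that agent's equilibrium strategy.

Given a context, let $H(y)$ be the best payoff the agent can obtain when attribute $i$ truly equals $y$, counting all recourse costs except $c_i$. This function lies in $[0,u]$ and does not depend on $\tau_i$. Put $h_i=(H-\min H)/u$, which lies in $[0,1]$.

The equilibrium choice $z_i(\tau_i)$ maximizes $uh_i(y)-c_i(\tau_i,y)$. By Lemma 1, $h_i(z_i)$ is at most $1/\kappa$ times the probability that attribute $i$ is checked. Averaging over contexts and types gives
$$\sum_i\mathbb E\,h_i(z_i)\le B/\kappa,\qquad\sum_i\mathbb E\,I_i(\tau_i,z_i)=I .$$

Independently for each $i$, draw a context, and keep the attribute with probability $\rho$. A kept attribute has points $v_i=sh_i$ and recommended value $z_i(\tau_i)$. A dropped attribute has no points and recommended value $x_i$. Set $\theta=0$ and $M=q=1$.

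Let $N$ be the total points of the recommendation, so $\mathbb EN\le\rho sB/\kappa$. The recommendation maximizes $u\sum_iv_i-s\sum_ic_i$. If $N\le1$, it also maximizes the actual payoff $u\min\{1,\sum_iv_i\}-s\sum_ic_i$, and the agent follows it.

Condition on $\tau_i$ and all draws for attribute $i$. That attribute has at most $1/2$ point. By independence and Markov's inequality, the others total at most $1/2$ with probability at least $1-2\rho sB/\kappa$. Summing the resulting improvements over $i$ proves the first bound.

Since $\theta=0$, we have $\sum_ia_i=1$, so each audit makes at most $\ell$ checks in expectation. An agent is audited with probability $N$ if $N\le1$, and with probability at most $1<N$ otherwise. The cost is therefore at most $\ell\,\mathbb EN\le\rho s\gamma B$. □

**Remark:** *If $B\le\kappa$, halving recourse costs lets scorecards induce a quarter of the unsubsidized optimum (take $\rho=s=1/2$). If $B\ge\kappa$, taking $\rho=1$ and $s=\varepsilon\kappa/(2B)$ recovers a $1-\varepsilon$ fraction with at most $\varepsilon\ell/2$ checks per agent, however many attributes there are.*

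## 9 Conclusion

When attributes are verified separately, a principal with additive utility and independent attributes gives up little by using a scorecard. It floors each attribute according to its verification price, adds the points, and checks claims in proportion to their points over the margin. This comes within a constant factor of every admissible mechanism, in any dimension.

Several questions remain open. Theorem 2 covers recourse limited by actionability. We handle costly recourse only for a fixed classifier or a recourse-maximizing principal, and do not solve joint design for a utility-maximizing principal with costly recourse. We also do not know whether the logarithm in Theorem 4 is necessary, what the best constants are, or how far independence can be relaxed.

## References

[Aaronson, 2008] Scott Aaronson. Quantum certificate complexity. *Journal of Computer and System Sciences*, 74(3), 2008.

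[Alaei, 2014] Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2), 2014.

[Babaioff *et al.*, 2020] Moshe Babaioff, Nicole Immorlica, Brendan Lucier, and S. Matthew Weinberg. A simple and approximately optimal mechanism for an additive buyer. *Journal of the ACM*, 67(4), 2020.

[Ball and Gao, 2025] Ian Ball and Xin Gao. Checking cheap talk. Working paper, 2025.

[Ben-Porath *et al.*, 2014] Elchanan Ben-Porath, Eddie Dekel, and Barton L. Lipman. Optimal allocation with costly verification. *American Economic Review*, 104(12):3779–3813, 2014.

[Cai *et al.*, 2016] Yang Cai, Nikhil R. Devanur, and S. Matthew Weinberg. A duality based unified approach to Bayesian mechanism design. In *STOC*, 2016.

[Carroll and Egorov, 2019] Gabriel Carroll and Georgy Egorov. Strategic communication with minimal verification. *Econometrica*, 87(6):1867–1892, 2019.

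[Chou and Yang, 2026] Hsun-Wei Chou and Hao-Tsung Yang. Optimal auditing with shared-evidence in static and strategic settings. arXiv:2612.38814, 2026.

[Das *et al.*, 2026] Sanmay Das, Fang-Yi Yu, and Yuang Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

[Doval, 2018] Laura Doval. Whether or not to open Pandora's box. *Journal of Economic Theory*, 175, 2018.

[Ebrahimi and Franceschetti, 2026] Raman Ebrahimi and Massimo Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

[Estornell *et al.*, 2021] Andrew Estornell, Sanmay Das, and Yevgeniy Vorobeychik. Incentivizing truthfulness through audits in strategic classification. In *AAAI*, 2021.

[Estornell *et al.*, 2023] Andrew Estornell, Yatong Chen, Sanmay Das, Yang Liu, and Yevgeniy Vorobeychik. Incentivizing recourse through auditing in strategic classification. In *IJCAI*, 2023.

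[Glazer and Rubinstein, 2004] Jacob Glazer and Ariel Rubinstein. On optimal rules of persuasion. *Econometrica*, 72(6):1715–1736, 2004.

[Hardt *et al.*, 2016] Moritz Hardt, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters. Strategic classification. In *ITCS*, 2016.

[Hu and Li, 2026] Gaoji Hu and Yingkai Li. Vertical assignment with costly verification. arXiv:2612.01204, 2026.

[Kleinberg and Raghavan, 2020] Jon Kleinberg and Manish Raghavan. How do classifiers induce agents to invest effort strategically? *ACM Transactions on Economics and Computation*, 8(4), 2020.

[Meir *et al.*, 2026] Reshef Meir, Jonathan Wagner, and Omer Ben-Porat. Truthful reporting of competence with minimal verification. In *AAMAS*, 2026.

[Ustun *et al.*, 2019] Berk Ustun, Alexander Spangher, and Yang Liu. Actionable recourse in linear classification. In *Conference on Fairness, Accountability, and Transparency*, 2019.

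[Weitzman, 1979] Martin L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.
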